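\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{\bf Sharp Sensitivity Analysis for Flexible Matched Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a matched observational study, a sensitivity analysis reports how much hidden bias would be needed to explain an apparent treatment effect. Rosenbaum's analysis lets the bias attain its bound $\Gamma$ in every matched set, and Li (2024) justified it after arbitrary outcome-blind matching when units are sampled independently. We show that independent sampling also prevents this worst case from being typical. For pairs, under Li's hypotheses, the permutation distribution is a mixture in which each pair escapes the bias with probability at least $2\sqrt\Gamma/(1+\sqrt\Gamma)^2$. This gives the exact finite-sample worst-case size of tests based on a statistic and its scores. For the sign test with untied outcomes, $\Gamma$ can be replaced by $\sqrt\Gamma$, so its sensitivity value is squared. For matched sets of any size and every statistic in Li's class, we give a finite-sample valid $p$-value that improves the usual analysis at first order and permits adjustment for matching quality. Without that adjustment, its critical value is optimal up to the square root of the number of sets. No additional sensitivity parameter is needed.
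\end{abstract}

\section{Introduction}

When treatment cannot be randomized, treated and control units may differ before treatment begins. Matching reduces the differences that have been measured. The remaining ones are examined by a sensitivity analysis, which asks how large they must be to account for the observed association (Cornfield et al.\ 1959).

Rosenbaum (1987, 2002) bounds by $\Gamma$ the odds ratio of treatment between two matched units, and computes the largest $p$-value compatible with the bound. His argument assumes exact matching. After inexact matching, randomization tests can fail (Guo and Rothenh\"ausler 2023); Pimentel and Huang (2024) proposed corrections, and Jin (2026) studied when none is needed asymptotically. Li (2024) took a different route. He conditioned on the treatments, the covariates and the unordered outcomes in each set, and showed that the resulting permutation distribution has Rosenbaum's form whatever matching algorithm was used. His argument requires outcomes that are random and independent across units.

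All these sensitivity analyses allow every matched set to be maximally biased at once. Several authors have relaxed this by adding a constraint, on the average bias (Hasegawa and Small 2017; Fogarty and Hasegawa 2019), on a quantile of the biases (Wu and Li 2025), or on the alignment of the confounder with the outcomes (Lin, Fogarty and Xu 2026). The investigator must then defend a different or an additional parameter. Zhang and Small (2020) observed that the usual worst case is conservative in a superpopulation, because two matched units sometimes share the value of a binary confounder, and they developed a model-based alternative. Yadlowsky et al.\ (2022) obtained superpopulation bounds on average effects by estimating regression functions. To our knowledge, how much independent sampling alone reduces the worst case of a matched permutation test has not been determined.

In this paper we determine it, and thereby strengthen Li's theorems linking permutation and randomization distributions. For pairs we keep his assumptions, bias measure and class of statistics, and obtain an exact formula for the worst-case size (\S\ref{sec:pair}). For larger sets we use the bias measure in his supplementary material, and obtain the optimal critical value to first order (\S\ref{sec:set}). The treatment of sets also covers the adaptive analysis, in which matching quality is estimated. The gain comes from averaging over the unordered outcomes: our error guarantees are conditional on the design, whereas Li's are also conditional on those outcomes.

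Some of our tools have antecedents outside causal inference. Distributions whose likelihood ratio has bounded range were reduced to binary ones by Dong, Durfee and Rogers (2020), and Cohen and Fausti (2023) bounded their total variation distance by $\tanh\{(\log\Gamma)/4\}$. A mixture of a fair and a biased coin is extremal in the privacy problem of Ghazi and Issa (2023). We also adapt the symmetrization argument of Motzkin and Straus (1965).

\section{Notation, Framework and Assumptions}

\subsection{Data and matching}

Unit $\ell\in[N]=\{1,\ldots,N\}$ has potential outcomes $Y^1_\ell,Y^0_\ell$, covariates $X_\ell$ and a binary treatment $Z_\ell$.

\begin{assumption}\label{asmp}
The vectors $(Y^1_\ell,Y^0_\ell,X_\ell,Z_\ell)$, $\ell\in[N]$, are independent and identically distributed.
\end{assumption}

An arbitrary algorithm uses the treatments and covariates to form $I$ disjoint matched sets. Set $i$ contains a treated unit $i1$ and controls $i2,\ldots,in_i$. The \emph{design} $\cG$ consists of all treatments and covariates, the algorithm, and any independent external sample. We write $\Pr_\cG$ and $\E_\cG$ for probability and expectation given $\cG$.

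We test $H_0:Y^1=Y^0$, and write $Y_{ij}$ for $Y^0_{ij}$. Let $p_z(\cdot\mid x)$ be the density of $Y^0$ given $Z=z$ and $X=x$, with respect to a $\sigma$-finite measure. Given $\cG$, the $Y_{ij}$ are independent with densities $g_{ij}=p_{Z_{ij}}(\cdot\mid X_{ij})$. This is the only consequence of Assumption \ref{asmp} that we use. Let $Y_{i(1)}\le\cdots\le Y_{i(n_i)}$ be the sorted outcomes of set $i$, and let $\cF$ consist of $\cG$ and the sorted outcomes of all sets.

\subsection{Test statistics}

We use the class of statistics in Li's Conditions 1 and 2. It includes rank statistics and the m-statistics of Rosenbaum (2007).

\begin{condition}\label{cond}
$T=\sum_{i=1}^I\phi_i(Y_{i1})$, where the functions $\phi_i$ may depend on $\cF$.
\end{condition}

The numbers $q_{ij}=\phi_i(Y_{i(j)})$ are the \emph{scores}.

\subsection{Biases and validity}\label{sec:bias}

Let $f_{ij}$ be positive working densities determined by $\cG$. The nonadaptive analysis takes $f_{ij}\equiv1$, and the adaptive analysis takes an estimated conditional density at $X_{ij}$. Define
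\begin{equation}\label{eq:bias}
h_{il}=\log\frac{g_{il}/f_{il}}{g_{i1}/f_{i1}},\qquad
\Gamma_i=\max_{j,k,l\in[n_i]}\exp\{h_{il}(Y_{ij})-h_{il}(Y_{ik})\},
\end{equation}
with $\Gamma_i=\infty$ if one of the densities $g_{il}$ vanishes at an outcome in set $i$. For pairs, \eqref{eq:bias} is Li's $\Gamma_i$ in the nonadaptive case and his $\tilde\Gamma_{\mathrm ui}$ in the adaptive case. For larger sets with $f\equiv1$, it is the measure $\bar\Gamma_i$ of his supplement, which equals the measure of his main text under exact matching.

Throughout, $\Gamma>1$ is fixed, $\gamma=\log\Gamma$, and $\Omega=\{\max_i\Gamma_i\le\Gamma\}$. The biases are random, and we do not assume that $\Omega$ has probability one. A $p$-value $p$ is \emph{valid} if, under Assumption \ref{asmp} and $H_0$,
\[
\Pr_\cG(p\le\alpha,\ \Omega)\le\alpha\qquad(0<\alpha<1).
\]
Thus the chance of rejecting when both $H_0$ and the bound on the biases are true is at most $\alpha$.

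Rosenbaum's model implies that, for each $x$, the odds of treatment given $(X,Y^0)=(x,y)$ vary over $y$ by a factor of at most $\Gamma$. These odds are proportional to $p_1(y\mid x)/p_0(y\mid x)$. Hence $\Omega$ holds almost surely if matching is exact and $f\equiv1$, and also after any matching if $f_{ij}=p_0(\cdot\mid X_{ij})$. In both cases $h_{i2},\ldots,h_{in_i}$ differ only by additive constants. We call this property \emph{common confounding}. It is automatic in pairs.

\section{Matched pair studies}\label{sec:pair}

\subsection{The distribution of the biases}

In this section $n_i=2$ and $f\equiv1$. Li's Theorems 1 and 2 show that, given $\cF$, the pairs are permuted independently, and one order of pair $i$ is $\Gamma_i$ times as likely as the other. They say nothing about the distribution of $\Gamma_i$ itself. Put
\[
\kappa=\frac{\Gamma-1}{\Gamma+1},\qquad
\lambda=\frac{1+\Gamma}{(1+\sqrt\Gamma)^2},\qquad\text{so that}\qquad
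\kappa\lambda=\frac{\sqrt\Gamma-1}{\sqrt\Gamma+1}.
\]

\begin{theorem}\label{thm:mix}
Under Assumption \ref{asmp}, for any population and matching algorithm,
\begin{equation}\label{eq:key}
\E_\cG\Big[\frac{\Gamma_i-1}{\Gamma_i+1}\,\ind\{\Gamma_i\le\Gamma\}\Big]\le\frac{\sqrt\Gamma-1}{\sqrt\Gamma+1}\qquad(i\in[I]).
\end{equation}
Moreover, on an enlarged probability space there are $\xi_1,\ldots,\xi_I\in\{0,1\}$ with the following properties.
\begin{enumerate}
\item[(i)] Given $\cG$, the $\xi_i$ are independent and $\Pr_\cG(\xi_i=1)\le\lambda$.
\item[(ii)] Given $\cF$ and $\xi$, the pairs are permuted independently. If $\Gamma_i\le\Gamma$, then one order of pair $i$ is exactly $\Gamma^{\xi_i}$ times as likely as the other.
\end{enumerate}
\end{theorem}

So the representation in Li's Theorem 2 holds with $u_{i1}=u_{i2}$, that is, with no bias, in a substantial random fraction of the pairs. The guaranteed probability $1-\lambda$ is $0.485$ at $\Gamma=2$ and $0.375$ at $\Gamma=9$.

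Intuitively, a pair is maximally biased only when its units lie at opposite extremes of a confounder. Independent units nearly always do so only if the confounder nearly determines treatment, and a bounded odds ratio forbids that. Inequality \eqref{eq:key} also shows that the bound on the expected bias in Fogarty and Hasegawa (2019) is available at $\sqrt\Gamma$ without being assumed.

\subsection{The exact worst-case size}

Subtract the smaller score from both scores of each pair, and let $d=(d_1\ge\cdots\ge d_I\ge0)$ list the differences $|q_{i1}-q_{i2}|$ in decreasing order. For $0\le k\le I$, define
\[
G_k(t;d)=\Pr\Big(\sum_{r=1}^Id_rB_r\ge t\Big),
\]
where the $B_r$ are independent Bernoulli variables with mean $\Gamma/(1+\Gamma)$ for $r\le k$ and mean $1/2$ for $r>k$. The $p$-value of Rosenbaum and Li is $G_I(T;d)$. Let $K\sim\mathrm{Binomial}(I,\lambda)$.

\begin{theorem}\label{thm:size}
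Under Assumption \ref{asmp} and $H_0$, for every measurable critical value $c(d)\in\mathbb R\cup\{\infty\}$,
\begin{equation}\label{eq:size}
\sup\Pr_\cG\{T\ge c(d),\ \Omega\}=\sum_{k=0}^I\Pr(K=k)\,\sup_dG_k\{c(d);d\}.
\end{equation}
The supremum on the left is over all populations, designs with $I$ pairs, and statistics satisfying Condition \ref{cond}. It is unchanged if we use a single population that satisfies Rosenbaum's model and is matched exactly.
\end{theorem}

The usual analysis makes every $\sup_dG_k\{c(d);d\}$ at most $\alpha$. By Theorem \ref{thm:size}, it is necessary and sufficient that their binomial average be at most $\alpha$.

\subsection{Valid $p$-values and their optimality}

Define $\bar G(t;d)=\sum_k\Pr(K=k)G_k(t;d)$, and let $\chi(x)=x\log(e/x)$ be the distribution function of a product of two independent uniform variables.

\begin{corollary}\label{cor}
Let $T$ satisfy Condition \ref{cond}.
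\begin{enumerate}
\item[(i)] If $d\le a$ coordinatewise for a fixed vector $a_1\ge\cdots\ge a_I$, then $\bar G(T;a)$ is valid.
\item[(ii)] In general, $\chi\{\bar G(T;d)\}$ is valid. So is $\beta+G_{k_\beta}(T;d)$, where $\beta\in(0,1)$ is fixed and $k_\beta$ is the $1-\beta$ quantile of $K$.
\item[(iii)] If $p(t;d)$ is nonincreasing in $t$, and $p(T;d)$ is valid for all statistics satisfying Condition \ref{cond}, then $p(t;d)\ge\bar G(t;d)$ for all $t$ and $d$.
\end{enumerate}
\end{corollary}

Part (i) applies to signed rank statistics. With untied outcomes, it gives a $p$-value strictly below Rosenbaum's whenever $T>0$. For the sign test, $\bar G$ is the tail of
\[
\mathrm{Binomial}\Big(I,\ \frac{\sqrt\Gamma}{1+\sqrt\Gamma}\Big),
\]
and this bound is attained. A sign test reported as significant up to $\Gamma=3$ is therefore significant up to $\Gamma=9$.

Part (ii) covers scores that depend on the data. Its first $p$-value is within a logarithmic factor of the lower bound in (iii) on every data set. Its second follows Berger and Boos (1994), and never exceeds Rosenbaum's by more than $\beta$. Some such allowance is needed, because the scores can reveal the biased pairs. For binary outcomes, for example, every discordant pair can have bias $\Gamma$.

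\section{Matched set studies}\label{sec:set}

\subsection{Reduction to binary confounders}

We now allow any set sizes and working densities. For a set of size $n$, let $\cU_n=\{v\in\{0,1\}^n:v_1=0\}$, whose elements we call \emph{types}. If common confounding is assumed, let $\cU_n$ contain only $(0,0,\ldots,0)$ and $(0,1,\ldots,1)$. All results below hold for both choices.

In a \emph{binary model}, all units are independent, and the outcome and type of unit $il$ have a distribution proportional to
\[
f_{il}(y)\,\Gamma^{-v_l}\,\nu_i(dy,dv),
\]
for some $\sigma$-finite measure $\nu_i$ on $\mathbb R\times\cU_{n_i}$. Let $U_i$ be the matrix whose $j$th row is the type attached to $Y_{i(j)}$, with ties in the outcomes ordered by type.

For a possible value $u$ of $U_i$ and a permutation $\sigma$ of $[n_i]$, put
\[
w_{i\sigma}(u)=\prod_{l=1}^{n_i}f_{il}(Y_{i(\sigma_l)})\,\Gamma^{-u_{\sigma_l,l}},\qquad
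\omega_{ij}(u)=\frac{\sum_{\sigma:\sigma_1=j}w_{i\sigma}(u)}{\sum_\sigma w_{i\sigma}(u)}.
\]
The probabilities $\omega_{ij}(0)$ form Li's baseline permutation distribution. Let $\rho_i(u)\in(0,1]$ be the geometric mean of the $w_{i\sigma}(u)$ over $\sigma$, divided by their arithmetic mean.

Write $[u]$ for the multiset of rows of $u$. In the Euclidean space indexed by such multisets, with standard basis $(e_a)$, define
\[
V_i(u)=\rho_i(u)\,e_{[u]}.
\]
For a distribution $\beta$ on $\cU_n$, let $m(\beta)$ be the multinomial probability vector of the multiset of $n$ independent draws from $\beta$. Let $\cC$ be the convex cone generated by these vectors, for all $\beta$ and all set sizes that occur.

\begin{theorem}\label{thm:binary}
Under Assumption \ref{asmp}, the following hold.
\begin{enumerate}
\item[(i)] For every measurable set $\mathcal R$ of outcome vectors, $\Pr_\cG(Y\in\mathcal R,\ \Omega)$ is at most the supremum of $\Pr(Y\in\mathcal R)$ over binary models.
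\item[(ii)] In a binary model, given the sorted outcomes and $U_1,\ldots,U_I$, the treated unit of set $i$ has outcome $Y_{i(j)}$ with probability $\omega_{ij}(U_i)$, independently across sets.
\item[(iii)] In a binary model, the $V_i(U_i)$ are independent and $\E V_i(U_i)\in\cC$.
\end{enumerate}
\end{theorem}

Part (ii) corresponds to Li's Theorems 5 and 6, and part (iii) is the restriction that those theorems omit. It holds because weighting by $\rho_i$ makes the types in a set independent and identically distributed, however poor the match. For pairs, $\cC=\{(z_0,z_1,z_2)\ge0:z_1^2\le4z_0z_2\}$, where the index counts the nonzero types. The weighted mass of discordant pairs therefore cannot exceed that of concordant pairs.

\subsection{Inference for general statistics}

For $u=(u_1,\ldots,u_I)$, let $\Pr_u$ denote the distribution under which $J_1,\ldots,J_I$ are independent with $\Pr_u(J_i=j)=\omega_{ij}(u_i)$. Let $\Delta(u)$ be the Euclidean distance from $\sum_iV_i(u_i)$ to $\cC$. With the data held fixed, define
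\begin{equation}\label{eq:pstar}
p^*=\max_u\ \Pr_u\Big(\sum_iq_{iJ_i}\ge T\Big)\exp\big[-\{\Delta(u)/\sqrt I-1\}_+^2\big].
\end{equation}

\begin{theorem}\label{thm:valid}
For every statistic satisfying Condition \ref{cond}, $\chi(p^*)$ is valid.
\end{theorem}

The second factor in \eqref{eq:pstar} penalizes configurations that independent sampling is unlikely to produce. The maximization can be avoided. For every $s\ge0$ and every $\eta$ with $\langle\eta,z\rangle\le0$ on $\cC$,
\begin{equation}\label{eq:dual}
\log p^*\le-sT+\sqrt I\|\eta\|+\frac{I\|\eta\|^2}4+\sum_i\max_{u_i}\Big\{\log\sum_j\omega_{ij}(u_i)e^{sq_{ij}}-\langle\eta,V_i(u_i)\rangle\Big\}.
\end{equation}
The right side is convex in $(s,\eta)$ and may be minimized after seeing the data. Under common confounding, the constraint on $\eta$ says that, for each set size $n$, a polynomial of degree $n$ is nonpositive on $[0,1]$.

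To measure the gain, put $\mu_i(u)=\sum_j\omega_{ij}(u)q_{ij}$, $\bar\mu=\sum_i\max_u\mu_i(u)$, and
\begin{equation}\label{eq:lp}
\mu^*=\max\Big\{\sum_{i,u}x_{iu}\mu_i(u):\ x_{iu}\ge0,\ \ \sum_ux_{iu}=1,\ \ \sum_{i,u}x_{iu}V_i(u)\in\cC\Big\}.
\end{equation}
When $f\equiv1$, and also under common confounding, $\bar\mu$ is the worst-case mean used by Li, following Gastwirth, Krieger and Rosenbaum (2000) and Pimentel and Huang (2024). Let $\bar\rho=I^{-1}\sum_i\min_u\rho_i(u)$, which is at least $\Gamma^{1-n}$ for sets of size $n$ when $f\equiv1$.

\begin{theorem}\label{thm:opt}
Let every set have size $n$ and scores of range at most one. For $\alpha\in(0,1)$, there is a constant $C=C(n,\alpha)$ such that the following hold.
\begin{enumerate}
\item[(i)] $\chi(p^*)\le\alpha$ whenever $T\ge\mu^*+C\sqrt I/\bar\rho$.
\item[(ii)] $\bar\mu-\mu^*$ is at least the sum of the $\lfloor|\cU_n|^{1-n}\bar\rho I\rfloor$ smallest of the numbers $\max_u\mu_i(u)-\mu_i(0)$.
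\item[(iii)] Let $f\equiv1$, and let $c(q)$ be unchanged by reordering the sets or the scores within a set. If $\Pr_\cG\{T\ge c(q),\Omega\}\le\alpha$ for all populations, designs and statistics satisfying Condition \ref{cond}, then $c(q)\ge\mu^*-C\sqrt I$ for every $q$. When $\cU_n$ is the two-element set, validity under common confounding suffices for this conclusion.
\end{enumerate}
\end{theorem}

If $\bar\rho$ and the ranges of the scores are bounded away from zero, the gap in (ii) is of order $I$. Our test then improves on the usual critical value by order $I$. In the nonadaptive case, no procedure that uses only $T$ and the scores can improve on ours by more than order $\sqrt I$.

\subsection{Stratified rank statistics}

For rank statistics the worst case is explicit. Let $f\equiv1$, let $R_i$ count the controls in set $i$ with outcomes strictly below $Y_{i1}$, and let $T=\sum_ia_i(R_i)$ with $a_i$ nondecreasing and convex. For $\tau\in[0,1]$, draw $W_\tau$ from the density on $[0,1]$ proportional to $1+(\Gamma-1)\ind\{x>\tau\}$, and then draw $R_{n,\tau}\sim\mathrm{Binomial}(n-1,W_\tau)$.

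\begin{theorem}\label{thm:rank}
Under Assumption \ref{asmp} and $H_0$, the following hold for any matching algorithm.
\begin{enumerate}
\item[(i)] For all $t$ and $s\ge0$,
$\ \Pr_\cG(T\ge t,\ \Omega)\le e^{-st}\prod_i\max_\tau\E\,e^{sa_i(R_{n_i,\tau})}$.
\item[(ii)] Let $n_i=n$, and let $a_i=a$ be nonconstant. Then $\E a(R_{n,\tau})$ has a unique maximizer in $\tau$. If $\mu$ and $\sigma^2$ are the mean and variance of $a(R_{n,\tau})$ there, then for $z>0$,
\[
\lim_{I\to\infty}\ \sup\Pr_\cG\big(T\ge I\mu+z\sigma\sqrt I,\ \Omega\big)=1-\Phi(z),
\]
where the supremum is over populations and designs, and $\Phi$ is the standard normal distribution function.
\item[(iii)] The mean $\mu$ is strictly below Rosenbaum's worst-case mean for a set without ties. For the Wilcoxon scores $a(r)=r/(n-1)$, it equals $\sqrt\Gamma/(1+\sqrt\Gamma)$ for every $n$.
\end{enumerate}
\end{theorem}

The design sensitivity (Rosenbaum 2004) is the value of $\Gamma$ at which the limiting power drops from one to zero. By (iii), the stratified Wilcoxon test has design sensitivity $\{\pi/(1-\pi)\}^2$, where $\pi$ is the probability that a treated outcome exceeds that of a matched control. For fixed $\pi$, this does not depend on the number of controls.

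\section{Extensions}

\subsection{Constant effects and bounded nulls}

To test $Y^1-Y^0=\delta$, subtract $\delta$ from the treated outcomes; inverting the tests gives confidence sets. Signed rank statistics with untied outcomes and nonnegative nondecreasing scores are nondecreasing in the treated outcomes, as are the statistics of Theorem \ref{thm:rank}. Their reference distributions do not depend on the data. As in Caughey et al.\ (2023), the corresponding tests therefore remain valid under the weaker hypothesis $Y^1\le Y^0$.

\subsection{Quantiles of the biases}

Theorem \ref{thm:mix} does not require all biases to be bounded. Replace $\Omega$ by the event that at most $m$ pairs have $\Gamma_i>\Gamma$. In the definition of $G_k$, give $B_r$ mean one for $r\le m$, mean $\Gamma/(1+\Gamma)$ for $m<r\le m+k$, and mean $1/2$ otherwise. The upper bound in \eqref{eq:size} and Corollary \ref{cor}(i)--(ii) then hold with the same proofs. The bound of Wu and Li (2025) is the case $k=I$. We do not claim sharpness for $m>0$.

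\section{Numerical illustration}

Suppose first that all of $I=20$ pair differences are positive, and use any signed rank statistic with positive scores. Rosenbaum's $p$-value is $\{\Gamma/(1+\Gamma)\}^{20}$, which reaches $0.05$ at $\Gamma=6.19$. Ours is $\{\sqrt\Gamma/(1+\sqrt\Gamma)\}^{20}$, which reaches $0.05$ at $\Gamma=38.3$.

For large paired studies, suppose that, in probability,
\[
I^{-1}\sum_{r\le xI}d_r\to L(x)\quad(0\le x\le1),\qquad
I^{-2}\sum_rd_r^2\to0,\qquad
I^{-1}\Big(2T-\sum_rd_r\Big)\to\theta,
\]
with $L$ continuous. The distribution $G_k$ has mean $\frac12\sum_rd_r+\frac\kappa2\sum_{r\le k}d_r$ and variance at most $\frac14\sum_rd_r^2$, and $K/I\to\lambda$. By Chebyshev's inequality, $\bar G(T;d)$ tends to zero if $\theta>\kappa L(\lambda)$ and to one if $\theta<\kappa L(\lambda)$. The design sensitivity therefore solves $\theta=\kappa L(\lambda)$, while the usual one solves $\theta=\kappa L(1)$.

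Table \ref{tab} gives the solutions for independent normal outcomes with variance $1/2$ and a treatment effect $\delta$, so that pair differences are $\mathcal N(\delta,1)$. The last row uses Theorem \ref{thm:rank}. Among the three paired statistics, the sign test is the worst under the usual analysis and the best under ours.

\begin{table}[htb]
\centering
\caption{Design sensitivities of the usual and the new analysis.}\label{tab}
\begin{tabular}{lcccccc}
\toprule
&\multicolumn{2}{c}{$\delta=0.25$}&\multicolumn{2}{c}{$\delta=0.5$}&\multicolumn{2}{c}{$\delta=1$}\\
Statistic&usual&new&usual&new&usual&new\\
\midrule
Sign&1.49&2.23&2.24&5.02&5.30&28.1\\
Wilcoxon signed rank&1.76&2.13&3.17&4.58&11.7&23.1\\
Mean difference&1.87&2.20&3.53&4.83&13.0&24.4\\
Stratified Wilcoxon, two controls&1.74&2.23&2.86&5.02&7.45&28.1\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}

The improvement relies on independence between matched units. It does not apply to a fixed finite population, or in general to natural pairs such as siblings. There is no first-order gain for a paired statistic whose scores already vanish in a fraction $1-\lambda$ of the pairs. Our optimality statements concern procedures that use only a statistic and its scores, and leave open the choice of statistic. The sharp critical value for the adaptive analysis also remains open.

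\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. \emph{J. Amer. Statist. Assoc.} 89, 1012--1016.

Caughey, D., Dafoe, A., Li, X. and Miratrix, L. (2023). Randomisation inference beyond the sharp null: bounded null hypotheses and quantiles of individual treatment effects. \emph{J. R. Statist. Soc. B} 85, 1471--1491.

Cohen, S. N. and Fausti, E. (2023). Hyperbolic contractivity and the Hilbert metric on probability measures. arXiv:2309.02413.

Cornfield, J., Haenszel, W., Hammond, E. C., Lilienfeld, A. M., Shimkin, M. B. and Wynder, E. L. (1959). Smoking and lung cancer: recent evidence and a discussion of some questions. \emph{J. Natl. Cancer Inst.} 22, 173--203.

Dong, J., Durfee, D. and Rogers, R. (2020). Optimal differential privacy composition for exponential mechanisms. \emph{Proc. 37th Int. Conf. Machine Learning}.

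Fogarty, C. B. and Hasegawa, R. B. (2019). Extended sensitivity analysis for heterogeneous unmeasured confounding with an application to sibling studies of returns to education. \emph{Ann. Appl. Statist.} 13, 767--796.

Gastwirth, J. L., Krieger, A. M. and Rosenbaum, P. R. (2000). Asymptotic separability in sensitivity analysis. \emph{J. R. Statist. Soc. B} 62, 545--555.

Ghazi, E. and Issa, I. (2023). Total variation meets differential privacy. arXiv:2311.01553.

Guo, K. and Rothenh\"ausler, D. (2023). On the statistical role of inexact matching in observational studies. \emph{Biometrika} 110, 631--644.

Hasegawa, R. and Small, D. S. (2017). Sensitivity analysis for matched pair analysis of binary data: from worst case to average case analysis. \emph{Biometrics} 73, 1424--1432.

Hoeffding, W. (1956). On the distribution of the number of successes in independent trials. \emph{Ann. Math. Statist.} 27, 713--721.

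Jin, Y. (2026). When does inexact matching ensure balance and inference without adjustment? arXiv:2610.10873.

Li, X. (2024). Sensitivity analysis for observational studies with flexible matched designs. arXiv:2411.10623.

Lin, M., Fogarty, C. B. and Xu, G. (2026). Stochastic sensitivity analysis for matched observational studies. arXiv:2606.05120.

McDiarmid, C. (1989). On the method of bounded differences. In \emph{Surveys in Combinatorics}, 148--188. Cambridge University Press.

Motzkin, T. S. and Straus, E. G. (1965). Maxima for graphs and a new proof of a theorem of Tur\'an. \emph{Canad. J. Math.} 17, 533--540.

Pimentel, S. D. and Huang, Y. (2024). Covariate-adaptive randomization inference in matched designs. \emph{J. R. Statist. Soc. B} 86, 1312--1338.

Rosenbaum, P. R. (1987). Sensitivity analysis for certain permutation inferences in matched observational studies. \emph{Biometrika} 74, 13--26.

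Rosenbaum, P. R. (2002). \emph{Observational Studies}, 2nd ed. Springer.

Rosenbaum, P. R. (2004). Design sensitivity in observational studies. \emph{Biometrika} 91, 153--164.

Rosenbaum, P. R. (2007). Sensitivity analysis for m-estimates, tests, and confidence intervals in matched observational studies. \emph{Biometrics} 63, 456--464.

Wu, D. and Li, X. (2025). Sensitivity analysis for quantiles of hidden biases in matched observational studies. \emph{J. Amer. Statist. Assoc.}; arXiv:2309.06459.

Yadlowsky, S., Namkoong, H., Basu, S., Duchi, J. and Tian, L. (2022). Bounds on the conditional and average treatment effect with unobserved confounding factors. \emph{Ann. Statist.} 50, 2587--2615.

Zhang, B. and Small, D. S. (2020). A calibrated sensitivity analysis for matched observational studies with application to the effect of second-hand smoke exposure on blood lead levels in children. \emph{J. R. Statist. Soc. C} 69, 1285--1305.

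\endgroup

\newpage
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{A\arabic{section}}
\renewcommand{\theequation}{A\arabic{equation}}
\begin{center}\bf\LARGE Supplementary Material\end{center}

All probabilities are conditional on $\cG$, and we drop the subscript.

\section{Technical details for matched pair studies}

\subsection{Proof of Theorem \ref{thm:mix}}

First, we prove \eqref{eq:key}. Drop the index $i$, and let $S=\{g_1g_2>0\}$. On $S$ put $h=\log(g_1/g_2)$ and $a=\sqrt{g_1g_2}$, which is integrable. For $y,y'\in S$, write $\theta=h(y)-h(y')$. The bias at $(y,y')$ is $e^{|\theta|}$, and
\[
\tfrac12\{g_1(y)g_2(y')+g_1(y')g_2(y)\}=a(y)a(y')\cosh(\theta/2).
\]
This function has integral at most one over $S^2$. Let $b_i=(\Gamma_i-1)/(\Gamma_i+1)$, which equals $\tanh(|\theta|/2)$, and let $c=\kappa\lambda=\tanh(\gamma/4)$. Then
\begin{equation}\label{eq:kernel}
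c-\E\big[b_i\ind\{\Gamma_i\le\Gamma\}\big]\ge\iint_{S^2}a(y)a(y')\big[c\cosh(\theta/2)-\sinh(|\theta|/2)\ind\{|\theta|\le\gamma\}\big]\,dy\,dy'.
\end{equation}

Let $k$ be the $2\gamma$-periodic function with
\[
k(\theta)=\frac{\sinh(\gamma/4-|\theta|/2)}{\cosh(\gamma/4)}\qquad(|\theta|\le\gamma).
\]
The bracket in \eqref{eq:kernel} equals $k(\theta)$ for $|\theta|\le\gamma$. For $|\theta|>\gamma$ it is at least $c$, and $|k|\le c$. So the bracket is everywhere at least $k(\theta)$.

On the circle of length $2\gamma$, $k$ is continuous and satisfies $k''=k/4-\delta_0+\delta_\gamma$, where $\delta$ denotes a point mass. Solving for its Fourier coefficients gives the absolutely convergent series
\[
k(\theta)=\sum_{m\in\mathbb Z,\ m\text{ odd}}k_me^{\mathrm i\pi m\theta/\gamma},\qquad k_m=\frac{4\gamma}{4\pi^2m^2+\gamma^2}>0.
\]
The right side of \eqref{eq:kernel} is therefore at least $\sum_mk_m\big|\int_Sa\,e^{\mathrm i\pi mh/\gamma}\big|^2\ge0$.

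Second, we construct $\xi$. Put $\xi_i=0$ if $\Gamma_i=1$ or $\Gamma_i>\Gamma$. Otherwise, let $s_i=1$ if pair $i$ is in its more likely order and $s_i=-1$ if not, so that $\Pr(s_i=s\mid\cF)=(1+sb_i)/2$. Using independent randomization in each pair, set $\xi_i=1$ with probability
\[
\frac{b_i(1+s_i\kappa)}{\kappa(1+s_ib_i)},
\]
which is at most one because $b_i\le\kappa$. Then
\[
\Pr(\xi_i=1,s_i=s\mid\cF)=\frac{b_i}\kappa\cdot\frac{1+s\kappa}2,\qquad
\Pr(\xi_i=0,s_i=s\mid\cF)=\Big(1-\frac{b_i}\kappa\Big)\frac12.
\]
The triples $(Y_{i1},Y_{i2},\xi_i)$ are independent, and $(1+\kappa)/(1-\kappa)=\Gamma$, so (ii) holds. Finally, $\Pr(\xi_i=1)=\E[b_i\ind\{\Gamma_i\le\Gamma\}]/\kappa\le\lambda$ by \eqref{eq:key}. \qed

\subsection{Proof of Theorem \ref{thm:size}}\label{sec:proofsize}

Let $B$ and $B'$ be independent Bernoulli variables with means $\pi\ge\pi'$, and let $x\ge x'\ge0$. Then $xB+x'B'$ is stochastically at least $x'B+xB'$. Indeed, the two agree when $B=B'$, and otherwise the first takes the larger value $x$ with probability $\pi(1-\pi')\ge\pi'(1-\pi)$. Hence a weighted sum of independent Bernoulli variables is stochastically largest when the means are ordered like the weights.

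The event $\Omega$ and the vector $d$ are determined by $\cF$. Condition on $\cF$ and $\xi$, and let $k=\sum_i\xi_i$. On $\Omega$, Theorem \ref{thm:mix} shows that the treated units have the larger scores independently, with probabilities at most $(1+\kappa\xi_i)/2$. Therefore
\[
\Pr\{T\ge c(d)\mid\cF,\xi\}\le G_k\{c(d);d\}\le\alpha_k:=\sup_{d'}G_k\{c(d');d'\}.
\]
The sequence $\alpha_k$ is nondecreasing, and $\sum_i\xi_i$ is stochastically at most $K$. This proves the upper bound.

For the lower bound, let $X$ be constant and $Z$ a fair coin. Let $U$ be binary with
\[
\Pr(U=1\mid Z=1)=\Pr(U=0\mid Z=0)=\pi:=\frac{\sqrt\Gamma}{1+\sqrt\Gamma},
\]
and let $Y^1=Y^0=2U+\varepsilon$, with $\varepsilon$ independent and uniform on $(0,1)$. The odds ratio between $U$ and $Z$ is $\Gamma$, so Rosenbaum's model holds and $\Omega$ is certain. A pair is discordant in $U$ exactly when $|Y_{i1}-Y_{i2}|>1$, which has probability $\pi^2+(1-\pi)^2=\lambda$. Given $\cF$, the treated unit has the larger outcome with probability $\pi^2/\lambda=\Gamma/(1+\Gamma)$ in a discordant pair, and $1/2$ in a concordant pair.

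Choose $d^{(k)}$ with $G_k\{c(d^{(k)});d^{(k)}\}$ arbitrarily close to $\alpha_k$. When $k$ pairs are discordant, give score $d^{(k)}_r$ to the larger outcome of the pair with the $r$th largest absolute difference, and score zero to its smaller outcome. This statistic satisfies Condition \ref{cond}. Its rejection probability is $\sum_k\Pr(K=k)G_k\{c(d^{(k)});d^{(k)}\}$. \qed

\subsection{Proof of Corollary \ref{cor}}

For (i), apply Theorem \ref{thm:size} with $c(d)=t$ when $d\le a$ and $c(d)=\infty$ otherwise. This gives $\Pr(T\ge t,\Omega)\le\bar G(t;a)$ for every $t$, which implies validity.

For (ii), note that $T$ is a subset sum of $d$. Let $c(d)$ be the smallest subset sum $t$ with $\bar G(t;d)\le x$, or $\infty$ if there is none. Put $\bar F(k)=\Pr(K\ge k)$. Since $G_k$ is nondecreasing in $k$, we have $\bar F(k)G_k\{c(d);d\}\le x$. The variable $\bar F(K)$ is stochastically at least uniform, so Theorem \ref{thm:size} gives
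\[
\Pr\{\bar G(T;d)\le x,\ \Omega\}\le\E\min\{1,x/\bar F(K)\}\le\int_0^1\min(1,x/y)\,dy=\chi(x).
\]
As $\chi$ is increasing on $(0,1]$, the first $p$-value is valid. For the second, the corresponding critical value has $\alpha_k\le\alpha-\beta$ for $k\le k_\beta$, and $\Pr(K>k_\beta)\le\beta$.

For (iii), use the population and statistic of \S\ref{sec:proofsize} with $d^{(k)}=d$ for all $k$. Then $\Pr(T\ge t)=\bar G(t;d)$, and $T\ge t$ implies $p(T;d)\le p(t;d)$. Validity gives $\bar G(t;d)\le p(t;d)$. \qed

\section{Technical details for matched set studies}

\subsection{Proof of Theorem \ref{thm:binary}(i)}

It suffices to show, for one set and any measurable $F:\mathbb R^n\to[0,1]$, that
\begin{equation}\label{eq:oneset}
\E\big[F(Y_{i1},\ldots,Y_{in})\ind\{\Gamma_i\le\Gamma\}\big]\le\sup_{\text{binary models}}\E F.
\end{equation}
The sets are independent, so we can then apply \eqref{eq:oneset} to one set at a time, integrating out the others. Drop the index $i$ from the densities, and fix $\epsilon>0$.

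First, we discretize. Partition $\{y:g_l(y)>0\text{ for all }l\}$ into cells according to the integer label $(\lfloor h_l(y)/\epsilon\rfloor)_{l\ge2}$, and discard null cells. By monotone convergence, it is enough to bound the left side of \eqref{eq:oneset} with all outcomes restricted to a finite collection of cells. Call two cells \emph{compatible} if their labels differ by at most $\gamma/\epsilon+1$ in each coordinate. When $\Gamma_i\le\Gamma$, the cells occupied by the outcomes are pairwise compatible.

For a nonzero vector $x\ge0$ indexed by the collection, let $x(y)$ be the weight of the cell containing $y$, and zero outside the collection. Define
\[
A(x)=\E\Big[F\,\ind\{\Gamma_i\le\Gamma\}\prod_lx(Y_{il})\Big],\qquad D(x)=\prod_l\E\,x(Y_{il}).
\]
The quantity to be bounded is $A(\mathbf 1)\le A(\mathbf 1)/D(\mathbf 1)$. The ratio $A/D$ is continuous and homogeneous of degree zero, so it has a maximizer. Choose a maximizer $x$ with the smallest support.

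Second, we show that the cells in this support are pairwise compatible. Suppose that two are not, and regard $A$ and $D$ as functions of their weights $(s,t)$, whose current values are $s_0,t_0>0$. The polynomial $A$ has nonnegative coefficients, and no monomial contains both $s$ and $t$. So $A$ is convex and nondecreasing on the quadrant. The function $D^{1/n}$ is a geometric mean of affine functions with positive slopes. It is therefore concave, strictly increasing and unbounded in each argument.

Choose $s^*,t^*>0$ with $D(s^*,0)=D(0,t^*)=D(s_0,t_0)$. By concavity, $D\ge D(s_0,t_0)$ on the segment joining $(s^*,0)$ and $(0,t^*)$. This segment thus contains $\vartheta(s_0,t_0)$ for some $\vartheta\ge1$, and
\[
A(s_0,t_0)\le A(\vartheta s_0,\vartheta t_0)\le\max\{A(s^*,0),A(0,t^*)\}.
\]
One endpoint is then a maximizer with smaller support, a contradiction.

Third, we construct a binary model. On $\{y:x(y)>0\}$, each $h_l$ has range at most $\gamma+2\epsilon$. Let $c_l$ be its supremum there, and put $w_l=\max(e^{h_l-c_l},\Gamma^{-1})$. Then $w_1=1$, $w_l\in[\Gamma^{-1},1]$, and $1\le w_l/e^{h_l-c_l}\le e^{2\epsilon}$.

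Let $g_l''$ be the density proportional to $xg_l=f_le^{h_l}xg_1/f_1$, and let $g_l'$ be proportional to $f_lw_lxg_1/f_1$. Then $g''_l\le e^{2\epsilon}g'_l$. Writing $\E''$ and $\E'$ for expectations under the corresponding product laws, we get
\[
A(x)/D(x)\le\E''F\le e^{2n\epsilon}\,\E'F.
\]
Given $y$, draw one uniform variable $\zeta$ on $(0,1)$ and set $v_l=\ind\{\zeta<(1-w_l(y))/(1-\Gamma^{-1})\}$. Then $\E(\Gamma^{-v_l}\mid y)=w_l(y)$ and $v_1=0$. Under common confounding $w_2=\cdots=w_n$, so $v\in\cU_n$ for either choice of $\cU_n$. Let $\nu$ have outcome marginal $xg_1/f_1$ and this conditional distribution of the type. The resulting binary model has outcome densities $g_l'$. Letting $\epsilon\to0$ proves \eqref{eq:oneset}. \qed

\subsection{Proof of Theorem \ref{thm:binary}(ii)--(iii)}

Write $z=(y,v)$ and $F_l(z)=f_{il}(y)\Gamma^{-v_l}$. With respect to the symmetric measure $\nu_i^{\otimes n}$, the outcomes and types in set $i$ have density $c\prod_lF_l(z_l)$ for a constant $c$. Given their sorted values, the permutation $\sigma$ therefore has probability proportional to $w_{i\sigma}(U_i)$. This proves (ii).

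The vector $V_i(U_i)$ is a symmetric function of $z_1,\ldots,z_n$. When computing its mean, we may thus replace $\prod_lF_l(z_l)$ by its arithmetic mean over permutations. Multiplication by $\rho_i$ turns this into the geometric mean over permutations, which equals $\prod_j\tilde F(z_j)$ with $\tilde F=(\prod_lF_l)^{1/n}$. The function $\tilde F$ is $\nu_i$-integrable by H\"older's inequality. Hence
\begin{equation}\label{eq:gm}
\E V_i(U_i)=c\int e_{\{v^1,\ldots,v^n\}}\prod_j\tilde F(z_j)\,\nu_i(dz_j)=c\Big(\int\tilde F\,d\nu_i\Big)^nm(\beta),
\end{equation}
where $v^j$ is the type in $z_j$, and $\beta$ is the distribution of the type under the normalized measure $\tilde F\nu_i$. Independence holds because $V_i(U_i)$ depends only on set $i$. \qed

\subsection{Proof of Theorem \ref{thm:valid} and of \eqref{eq:dual}}

We use the inequality of McDiarmid (1989). If changing one of $I$ independent arguments changes a function by at most $b$, then the function exceeds its mean by $x$ or more with probability at most $\exp\{-2x^2/(Ib^2)\}$.

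Since $p^*$ is a function of the outcomes, Theorem \ref{thm:binary}(i) lets us work in a binary model. By Theorem \ref{thm:binary}(iii),
\[
\Delta(U)\le\Big\|\sum_i\{V_i(U_i)-\E V_i(U_i)\}\Big\|.
\]
The $V_i$ are nonnegative vectors of norm at most one. So the right side has mean at most $\sqrt I$, and changes by at most $\sqrt2$ when one set changes. It follows that $\Pr\{\Delta(U)\ge(1+x)\sqrt I\}\le e^{-x^2}$ for $x>0$.

Let $P_1$ and $P_2$ be the first and second factors in \eqref{eq:pstar} at $u=U$. We have shown that $P_2$ is stochastically at least uniform. By Theorem \ref{thm:binary}(ii), so is $P_1$ given the sorted outcomes and $U$, which determine $P_2$. As $p^*\ge P_1P_2$,
\[
\Pr(p^*\le x)\le\E\min(1,x/P_2)\le\chi(x).
\]

For \eqref{eq:dual}, bound the first factor in \eqref{eq:pstar} by $e^{-sT}\prod_i\sum_j\omega_{ij}(u_i)e^{sq_{ij}}$. For the second, apply $(x-1)_+^2\ge y(x-1)-y^2/4$ with $x=\Delta(u)/\sqrt I$ and $y=\sqrt I\|\eta\|$, and use $\|\eta\|\Delta(u)\ge\langle\eta,\sum_iV_i(u_i)\rangle$. \qed

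\subsection{Proof of Theorem \ref{thm:opt}}

Let $M$ be the number of multisets of $n$ types. The cone $\cC\subset\mathbb R^M$ is closed, since it is generated by a compact set of probability vectors. Problem \eqref{eq:lp} is feasible, since $e_{[0]}\in\cC$.

\medskip\noindent\emph{Part (i).} Distinct monomials of degree $n$ are linearly independent on the simplex, so the $m(\beta)$ span $\mathbb R^M$. Hence $\cC$ contains a closed ball of some radius $r>0$ around a probability vector $z^0$, with $r$ depending only on $\cU_n$.

Choose one matrix $u_a$ for each multiset $a$. Let $x_i^0$ be the probability vector giving $u_a$ mass proportional to $z^0_a/\rho_i(u_a)$. Then $\sum_ux^0_{iu}V_i(u)=c_iz^0$ with $c_i\ge\min_u\rho_i(u)$, so that $\sum_ic_i\ge I\bar\rho$.

Fix $u=(u_1,\ldots,u_I)$, and put $\epsilon=\Delta(u)/(rI\bar\rho)$. If $\epsilon\le1$, mix the point mass at $u_i$ with $x_i^0$, giving the latter weight $\epsilon$. The resulting vector is
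\[
(1-\epsilon)\sum_iV_i(u_i)+\epsilon\Big(\sum_ic_i\Big)z^0.
\]
Its first term is within $\Delta(u)$ of $\cC$, and $\cC$ contains the ball of radius $\epsilon rI\bar\rho=\Delta(u)$ around its second term. So the mixture is feasible in \eqref{eq:lp}. Since the scores have range at most one,
\[
\sum_i\mu_i(u_i)\le\mu^*+\epsilon I=\mu^*+\Delta(u)/(r\bar\rho).
\]
This inequality is trivial if $\epsilon>1$.

Define $\ell>0$ by $\chi(e^{-\ell^2})=\alpha$. If $\Delta(u)\ge(1+\ell)\sqrt I$, the second factor in \eqref{eq:pstar} is at most $e^{-\ell^2}$. Otherwise, McDiarmid's inequality bounds the first factor by $e^{-2\ell^2}$, provided that $T\ge\mu^*+\{(1+\ell)/(r\bar\rho)+\ell\}\sqrt I$. Thus any $C\ge(1+\ell)/r+\ell$ suffices.

\medskip\noindent\emph{Part (ii).} Call $u$ constant if all its rows are equal. In that case $\mu_i(u)=\mu_i(0)$. Each $m(\beta)$ gives the constant multisets mass $\sum_v\beta_v^n\ge|\cU_n|^{1-n}$. Every vector in $\cC$ therefore has at least this share of its mass on them.

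For feasible $x$, the vector $\sum_{i,u}x_{iu}V_i(u)$ has total mass at least $I\bar\rho$. Let $y_i\in[0,1]$ be the mass that $x_i$ puts on constant matrices. As $\rho_i\le1$, we get $\sum_iy_i\ge|\cU_n|^{1-n}\bar\rho I$. The objective is at most $\bar\mu-\sum_iy_i\{\max_u\mu_i(u)-\mu_i(0)\}$, and (ii) follows.

\medskip\noindent\emph{Part (iii).} When $f\equiv1$, $\rho_i(u)$ depends only on $a=[u]$; call it $\rho_a$. Let $\mu_{ia}=\max_{[u]=a}\mu_i(u)$. For $z\ge0$ with $\sum_az_a=I$, let $\Psi(z)$ be the maximum of $\sum_{i,a}y_{ia}\mu_{ia}$ over nonnegative arrays with row sums one and column sums $z$. Moving mass within rows shows that $|\Psi(z)-\Psi(z')|\le\|z-z'\|_1/2$. For integer $z$, the maximum is attained by a zero--one array, because transportation polytopes have integer vertices.

Take an optimal $x$ in \eqref{eq:lp}, and put $z_a=\sum_i\sum_{[u]=a}x_{iu}$. Then $\Psi(z)\ge\mu^*$ and $(\rho_az_a)_a\in\cC$. By Carath\'eodory's theorem, the latter vector is a nonnegative combination of at most $M$ vectors $m(\beta^k)$.

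For each $k$, form a binary model in which $\nu$ gives type $v$ mass $\beta^k_v\Gamma^{\sum_lv_l/n}$. Let the outcomes of different types be uniform on disjoint intervals, so that an outcome reveals its type. By \eqref{eq:gm}, the distribution $\pi^k$ of $[U]$ satisfies $\rho_a\pi^k_a\propto m(\beta^k)_a$. Hence $z=\sum_kI_k\pi^k$ for some $I_k\ge0$ with sum $I$. Round the $I_k$ up or down to integers with the same sum, and draw that many sets from each model.

This arrangement can arise under Assumption \ref{asmp}. Let $Z$ be a fair coin independent of $X$, and give unit $l$ of model $k$ the covariate value $(k,l)$. Under common confounding, use instead the covariate value $k$, match exactly, and give the two treatment arms their respective outcome distributions. In both cases $h_{il}=-\gamma v_l+\text{constant}$, so $\Omega$ is certain.

Let $H_a$ count the sets with $[U_i]=a$. Then $\|\E H-z\|_1\le M$ and $\E\|H-\E H\|_1\le\sum_a(\E H_a)^{1/2}\le\sqrt{MI}$. Define a statistic that reads the types from the sorted outcomes, and then distributes the rows of $q$ among the sets, and the scores within each set, so as to attain $\Psi(H)$. It satisfies Condition \ref{cond}, and its critical value is always $c(q)$. Given $\cF$, it has mean $\Psi(H)$ and variance at most $I/4$. Therefore
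\[
\E(\mu^*-T)_+\le\tfrac12\big(M+\sqrt{MI}+\sqrt I\big)\le2M\sqrt I.
\]
For $C\ge4M/(1-\alpha)$, Markov's inequality gives $\Pr(T\ge\mu^*-C\sqrt I)\ge(1+\alpha)/2>\alpha$. Validity then forces $c(q)\ge\mu^*-C\sqrt I$. \qed

\subsection{Proof of Theorem \ref{thm:rank}}

By Theorem \ref{thm:binary}(i), the upper bounds need only be proved in binary models. There the $R_i$ are independent. We first show that, for every nondecreasing convex $\varphi$,
\begin{equation}\label{eq:icx}
\E\varphi(R_i)\le m_\varphi:=\max_\tau\E\varphi(R_{n_i,\tau}).
\end{equation}

Let $n=n_i$, and let $\tilde\varphi(x)=\E\varphi\{\mathrm{Binomial}(n-1,x)\}$. This polynomial is strictly increasing on $[0,1]$ unless $\varphi$ is constant, in which case \eqref{eq:icx} is trivial. Put $\psi(x)=\max(x,\Gamma x)$. For any $m$, the integral $\int_0^1[1+(\Gamma-1)\ind\{x>\tau\}]\{\tilde\varphi(x)-m\}\,dx$ is maximized only where $\tau$ separates the negative and positive values of $\tilde\varphi-m$. Consequently
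\begin{equation}\label{eq:expectile}
\int_0^1\psi\{\tilde\varphi(x)-m_\varphi\}\,dx=0,
\end{equation}
and the unique maximizer in \eqref{eq:icx} solves $\tilde\varphi(\tau)=m_\varphi$.

In a binary model, the outcome distribution of each control has a density relative to that of the treated unit whose values differ by a factor of at most $\Gamma$. The same is true of the average $\bar P$ of the control distributions. So the treated distribution is proportional to $w\,d\bar P$ for some $w$ with values in $[1,\Gamma]$.

Given $Y_{i1}=y$, $R_i$ is a sum of independent Bernoulli variables with average mean $F(y)=\bar P\{(-\infty,y)\}$. By Hoeffding (1956, Theorem 3), replacing unequal success probabilities by their average cannot decrease the expectation of a convex function of such a sum. Thus $\E\{\varphi(R_i)\mid Y_{i1}=y\}\le\tilde\varphi\{F(y)\}$. Under $\bar P$, $F(Y)$ is stochastically at most uniform. Hence
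\[
\int w\,\{\tilde\varphi(F)-m_\varphi\}\,d\bar P\le\int\psi\{\tilde\varphi(F)-m_\varphi\}\,d\bar P\le\int_0^1\psi\{\tilde\varphi(x)-m_\varphi\}\,dx=0,
\]
which proves \eqref{eq:icx}. Part (i) follows from Markov's inequality with $\varphi=e^{sa_i}$.

For (ii), take any sequence of binary models, and let $S_I=(T-I\mu)/\sqrt I$. By \eqref{eq:icx}, $\E S_I\le0$. Uniformly in $\tau$, as $\epsilon\downarrow0$,
\[
\E e^{\epsilon\{a(R_{n,\tau})-\mu\}}=1+\epsilon\{\E a(R_{n,\tau})-\mu\}+\tfrac12\epsilon^2\E\{a(R_{n,\tau})-\mu\}^2+O(\epsilon^3).
\]
The moments are continuous in $\tau$ and the mean has a unique maximizer. So the maximum of this expression over $\tau$ is $1+\epsilon^2\sigma^2/2+o(\epsilon^2)$. With \eqref{eq:icx}, this gives $\limsup\E e^{sS_I}\le e^{s^2\sigma^2/2}$ for every $s>0$.

Pass to a subsequence along which $\E S_I\to-b\in[-\infty,0]$ and the bounded sequence $\mathrm{Var}(S_I)$ tends to $v$. If $b=\infty$, Chebyshev's inequality gives $\Pr(S_I\ge z\sigma)\to0$. Otherwise $S_I$ converges in distribution to $\mathcal N(-b,v)$, because the summands of $T$ are independent and bounded. Fatou's lemma yields $-sb+s^2v/2\le s^2\sigma^2/2$ for all $s>0$, so $v\le\sigma^2$. In both cases $\limsup\Pr(S_I\ge z\sigma)\le1-\Phi(z)$.

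The limit is attained in a population without covariates whose control outcomes are uniform on $[0,1]$ and whose treated outcomes are distributed as $W_\tau$ at the maximizing $\tau$. This population satisfies Rosenbaum's model.

For (iii), Rosenbaum's worst-case mean $\mu_R$ is the largest weighted mean of $a(0),\ldots,a(n-1)$ with weights in $[1,\Gamma]$. It therefore solves $\sum_r\psi\{a(r)-\mu_R\}=0$. Every binomial probability $\binom{n-1}rx^r(1-x)^{n-1-r}$ integrates to $1/n$ over $[0,1]$. Jensen's inequality and \eqref{eq:expectile} then give $\sum_r\psi\{a(r)-\mu\}>0$; the inequality is strict because $a-\mu$ takes both signs. Hence $\mu<\mu_R$.

Finally, $a(r)=r/(n-1)$ has $\tilde a(x)=x$. Equation \eqref{eq:expectile} becomes $\Gamma(1-\mu)^2=\mu^2$, so $\mu=\sqrt\Gamma/(1+\sqrt\Gamma)$. \qed

\end{document}
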